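\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\df}[1]{\textit{\textbf{#1}}}
\newcommand{\lb}{{\boldsymbol{[}}}
\newcommand{\rb}{{\boldsymbol{]}}}
\newcommand{\lm}{{\vdash}}
\newcommand{\rmk}{{\dashv}}
\newcommand{\RE}{\mathsf{RE}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXPTIME}}
\newcommand{\C}{\mathcal C}
\newcommand{\hL}{\widehat L}

\title{The generative power of monolinear word proportions}
\author{Claude}
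\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An old thesis in linguistics says that speakers form new sentences by completing analogical proportions between sentences they already know. We determine exactly which languages arise in this way from a finite corpus, where the proportions are the monolinear word proportions of Anti\'c's algebraic framework (with the empty word allowed) and the corpus may contain auxiliary letters. They are precisely the recursively enumerable languages which are closed under these proportions. Moreover, a closed language is in $\NP$ iff some finite corpus generates it by derivations of polynomial size, in $\PSPACE$ iff some finite corpus generates it by derivations of polynomial width and depth, and in $\EXP$ iff some finite corpus generates it by derivations of polynomial width. The first characterization extends Higman's embedding theorem from groups to arbitrary closed languages. The proofs use that theorem and its refinement by Birget, Olshanskii, Rips, and Sapir.
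\end{abstract}

\maketitle

\section{Introduction}

\textbf{Analogy} is among the oldest explanations of how people produce expressions which they have never heard. In the accounts of \citet{Saussure16} and \citet{Bloomfield33}, a speaker who knows three expressions obtains a fourth by completing a proportion such as
\begin{center}
\textit{the dog sleeps} : \textit{we feed the dog} :: \textit{the cat sleeps} : \textit{we feed the cat}.
\end{center}
The new expression may then serve in further proportions. For grammars, it has long been known exactly which languages a finite description can generate. It is natural to ask the same about analogy.

\textbf{Analogical proportions} between words have been formalized in several ways, in particular by \citet{Lepage01} and by \citet{Stroppa06}. \citet{Antic22} defines proportions in every algebra by comparing sets of rewrite rules, called justifications. \citet{Antic24} divides this framework into fragments and computes the word proportions of the \textbf{monolinear} fragment, whose justifications have a single variable occurring at most once on each side. The proportion displayed above is monolinear.

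The \textbf{purpose of this paper} is to determine the generative power of that fragment. We start from a finite set of words, the \textbf{corpus}, and complete proportions repeatedly. Like a grammar, the corpus may contain auxiliary letters, and at the end we keep the words in which none of them occurs. Every language obtained in this way is recursively enumerable and closed under monolinear proportions. Our main result, the \textbf{Generation Theorem} \ref{t:main}, says that there is no other restriction. It also identifies the natural costs of an analogical derivation with complexity classes. For every closed language $L$, we obtain the following equivalences, where the width of a derivation is the length of its longest word:
\begin{center}
\begin{tabular}{lcl}
some finite corpus generates $L$ & iff & $L$ is recursively enumerable,\\
\quad\dots with polynomial width & iff & $L\in\EXP$,\\
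\quad\dots with polynomial width and depth & iff & $L\in\PSPACE$,\\
\quad\dots with polynomial size & iff & $L\in\NP$.
\end{tabular}
\end{center}

The \textbf{closest earlier work} comes from three directions. \citet{Lepage01} generates languages from finite data with a different proportion relation and obtains examples such as $\{a^nb^nc^n\}$. Next, closure under monolinear proportions turns out to be the substitutability of \citet{Clark07}, which goes back to \citet{Harris54}. Their learning theorem implies that every closed \textit{context-free} language is generated by a finite corpus, even without auxiliary letters. Finally, the model for our theorem is the embedding theorem of \citet{Higman61}, together with its versions for time \citep{BORS02} and space \citep{Olshanskii12} and for semigroups \citep{Murskii67,Birget98}. The results on groups do not answer our question, since analogy validates fewer inferences than a group does (Example~\ref{e:Malcev}). Neither do those on semigroups, since analogy validates more inferences than a rewrite system does: any two derived words yield a new rule after their common prefix and suffix have been cancelled. Keeping these uninvited rules under control is the main difficulty.

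In \S\ref{s:closed}, we divide the closed languages into the invertible ones, which come from groups, and all others.

In \S\ref{s:groups}, we treat \textbf{groups}. For recursively enumerable languages and $\NP$, this is a translation of known embedding theorems. For $\PSPACE$ and $\EXP$, we show how analogy can simulate alternation by reusing derived words as rules.

In \S\ref{s:extensions}--\ref{s:reduction}, we treat the remaining languages. The \textbf{Reduction Theorem} \ref{t:reduction} says that every polynomial-time reduction of a non-invertible closed language to itself can be carried out by analogy from finitely many additional examples, without generating any incorrect word.

Finally, in \S\ref{s:main} we combine the two cases and draw some consequences.

\section{Preliminaries}\label{s:prelim}

All alphabets are finite, and $\varepsilon$ is the empty word. We call the members of a language its \df{sentences}. We assume familiarity with amalgamated products, HNN extensions, and van Kampen diagrams as presented in \citet[Chapters IV and V]{Lyndon77}.

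By \citet[\S5.3]{Antic24}, the \df{monolinear proportions} of the word algebra $(A^\ast,\cdot,A^\ast)$ are exactly those of the form
\begin{equation}\label{eq:m}
    lur:l'ur'::_m lvr:l'vr',\qquad l,r,l',r',u,v\in A^\ast.
\end{equation}
This description is all we need from the general framework.

\begin{definition}
A language $L$ is \df{closed} iff $a,b,c\in L$ and $a:b::_m c:d$ imply $d\in L$. We write $\langle S\rangle$ for the least closed language containing $S$. A \df{corpus} is a finite set $S$ of words. It \df{generates} $L\subseteq A^\ast$ iff
\[
    \langle S\rangle\cap A^\ast=L,
\]
where $S$ may contain \df{auxiliary letters} outside $A$.
\end{definition}

\begin{definition}
A \df{derivation} of $w$ from $S$ is a sequence $w_1,\ldots,w_n=w$ in which every word either belongs to $S$ or is the fourth term of a monolinear proportion whose other terms, its \df{premises}, occur earlier. Its \df{size} is $\sum_i(|w_i|+1)$ and its \df{width} is $\max_i|w_i|$. Its \df{depth} is the length of the longest chain in which each word is a premise of the next.
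\end{definition}

Clearly, $\langle S\rangle$ consists of the words having a derivation from $S$.

\begin{convention}
Throughout, $\C$ is one of $\NP$, $\PSPACE$, $\EXP$, and the class $\RE$ of recursively enumerable languages. The words $w$ of a language have \df{$\C$-bounded derivations} from $S$ iff they have derivations in which a fixed polynomial in $|w|$ bounds
\begin{itemize}
    \item the size, if $\C=\NP$;
    \item the width and the depth, if $\C=\PSPACE$;
    \item the width, if $\C=\EXP$.
\end{itemize}
For $\C=\RE$, we only require that derivations exist. In each case, prolonging the derivations by parts of polynomial size preserves $\C$-boundedness.
\end{convention}

The \df{syntactic congruence} of $L$ is defined by $u\sim_L v$ iff $lur\in L\Leftrightarrow lvr\in L$ for all $l,r$. The following is immediate from \eqref{eq:m}.

\begin{fact}\label{f:basic}\hfill
\begin{enumerate}
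    \item $L$ is closed iff $lur,lvr\in L$ always implies $u\sim_L v$.
    \item Intersections of closed languages are closed, and so is the preimage of an element under a morphism into a group.
    \item Once $lur$ and $lvr$ have been derived, replacing a factor $u$ of a derived word by $v$ takes one step. In particular, if $\varepsilon\in S$, derived words can be inserted into and deleted from derived words.
    \item Appending a fixed word $w_0$ to all words of a derivation from $S$ gives a derivation from $Sw_0$.
\end{enumerate}
\end{fact}

We shall use the following three results. Recall that the \df{area} of a word which is trivial in a presented group is the least number of cells in a van Kampen diagram for it.

\begin{theorem}[\citealp{Higman61}]\label{t:Higman}
A finitely generated group with recursively enumerable word problem embeds into a finitely presented group.
\end{theorem}

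\begin{theorem}[\citealp{BORS02}]\label{t:BORS}
A finitely generated group with word problem in $\NP$ embeds into a finitely presented group in which the area of trivial words is polynomially bounded in their length.
\end{theorem}

The last property does not depend on the finite presentation, so we may always include the generators of the subgroup among those of the larger group.

\begin{theorem}[\citealp{CKS81}]\label{t:CKS}
Alternating polynomial time equals $\PSPACE$, and alternating polynomial space equals $\EXP$.
\end{theorem}

\section{Closed languages}\label{s:closed}

We begin with two examples. The first shows that closed languages can be arbitrarily complicated, and it contains the idea behind \S\ref{s:reduction}.

\begin{example}\label{e:triple}
For any language $K$ and new letters $\sharp,\natural$, the language
\[
    K^{(3)}:=\{w\,\sharp\,w\,\natural\,w\mid w\in K\}
\]
is closed. Indeed, if $lur$ and $lvr$ are distinct sentences, then $l$ does not contain $\sharp$ and $r$ does not contain $\natural$. Hence $u$ contains the middle copy together with both separators. It therefore occurs in only one sentence and at only one position, and the same is true of $v$.
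\end{example}

The second example, adapted from \citet{Malcev37}, shows that closed languages need not come from groups.

\begin{example}\label{e:Malcev}
Consider the language
\[
    \{1ax,\ 1by,\ 2cx,\ 2dy,\ 3as,\ 3bt,\ 4cs\}
\]
of three-letter words. Distinct sentences differ in at least two positions, and no factor of length two occurs twice, so the language is closed. However, a morphism into a group which is constant on it satisfies $ax=by$, $cx=dy$, and $as=bt$. This gives $cs=dt$, so the morphism takes the same value on the non-sentence $4dt$.
\end{example}

\begin{definition}
A word $x$ is \df{neutral} for $L$ iff $x\sim_L\varepsilon$. A non-empty closed language is \df{invertible} iff some neutral word has a sentence as a factor, and \df{non-invertible} otherwise.
\end{definition}

\begin{lemma}\label{l:neutral}
Let $L\subseteq A^\ast$ be closed and $w_0\in L$.
\begin{enumerate}
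    \item $L$ is the $\sim_L$-class of $w_0$, and $x$ is neutral iff $xw_0\in L$.
    \item If $uv$ is neutral, then so is $vu$.
    \item If $L$ is invertible and $A_0$ is the set of letters occurring in $L$, then the image of $A_0^\ast$ in $A^\ast/{\sim_L}$ is a group.
    \item If $L$ is non-invertible, then no sentence has the form $wxw'$ with $w,w'\in L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (1) follows from Fact~\ref{f:basic}(1). For (2), compare the sentences $u\,\varepsilon\,vw_0$ and $u\,vu\,vw_0$.

For (3), suppose that $lwr$ is neutral for some sentence $w$. By (1), this holds for every sentence $w$, and $l,r\in A_0^\ast$. If $w=paq$, then $qrlp$ is a two-sided inverse of the letter $a$ by (2).

For (4), comparing the sentences $wxw'$ and $w'$ would show that $wx$ is neutral.
\end{proof}

\section{Groups}\label{s:groups}

For a finite group presentation $P$, let $S_P$ be the corpus consisting of $\varepsilon$, the words $yy^{-1}$ and $y^{-1}y$ for all generators $y$, and the cyclic permutations of the relators and their inverses. Here $y^{-1}$ is regarded as a letter.

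\begin{fact}\label{f:area}
A word of length $n$ and area $N$ over $P$ has a derivation from $S_P$ of size polynomial in $n+N$.
\end{fact}
\begin{proof}
The word has a van Kampen diagram with $O(n+N)$ edges. Collapse it to its base point by removing boundary cells and spurs one at a time. Each removal changes the boundary word by a bounded number of insertions and deletions of words in $S_P$. Read backwards, this is a derivation by Fact~\ref{f:basic}(3).
\end{proof}

We next associate a group with an arbitrary language $K\subseteq A^\ast$. Let $F$ be the free group on $A$, a copy $\hat A$ of $A$, and a letter $t$. Put
\[
    e_w:=w\,t\,\hat w^{-1}\quad(w\in A^\ast),
\]
and let $E_K$ be the subgroup generated by the $e_w$ with $w\in K$. The \df{double} $D_K$ is the product of two copies $F',F''$ of $F$ amalgamated along $E_K$. Let $x_w$ be the word $e'_w(e''_w)^{-1}$.

\begin{lemma}\label{l:double}
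We have $x_w=1$ in $D_K$ iff $w\in K$. If $K\in\C$, then the word problem of $D_K$ is in $\C$.
\end{lemma}
\begin{proof}
Let $\chi$ be the endomorphism of $F$ which removes the hats, so that $\chi(e_w)=wtw^{-1}$. The conjugates of $t$ by the elements of the free group on $A$ freely generate a subgroup. Hence $g\in E_K$ iff $\chi(g)$ is a reduced product of factors $(w_itw_i^{-1})^{\pm1}$ with all $w_i\in K$, and $g$ is the corresponding product of the $e_{w_i}^{\pm1}$. In particular, $e_w\in E_K$ iff $w\in K$, which proves the first claim. Moreover, the reduced product is unique and can be read off from $\chi(g)$. So membership in $E_K$ amounts to a polynomial-time test and polynomially many questions to $K$, all of which must be answered positively.

A trivial word of $D_K$ with at least two syllables, taken alternately from $F'$ and $F''$, has a syllable in $E_K$. Moving that syllable to the other copy preserves the length and lowers the number of syllables. Thus a word of length $n$ is trivial iff at most $n$ such moves lead to a freely trivial word. For $\RE$ and $\NP$ we guess the moves, and for the other two classes we find them by testing each syllable.
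\end{proof}

The next lemma is Higman's ``rope trick'' \citep[see][\S IV.7]{Lyndon77} with attention to area. Notice that it assumes nothing about the word problem of $G$.

\begin{lemma}[Rope Lemma]\label{l:rope}
Let $\pi:X^\ast\to G$ be a morphism into a group, and let $R\subseteq\pi^{-1}(1)$ be in $\NP$. There are a group $H\supseteq G$, an extension $\pi:Y^\ast\to H$ to a larger alphabet, and a corpus $S\subseteq\pi^{-1}(1)$ from which the words of $R$ have derivations of polynomial size.
\end{lemma}
\begin{proof}
Map the generator $a'$ of $D_R$ to $\pi(a)$, for every $a\in X$, and all other generators to $1$. This defines a homomorphism $\psi:D_R\to G$, since both $e'_r$ and $e''_r$ are mapped to $1$ for $r\in R$. By Lemma~\ref{l:double}, we can embed $D_R$ into a group $H_0$ as in Theorem~\ref{t:BORS}. Let $H$ be the HNN extension of $H_0\times G$ with a stable letter $q$ conjugating $(d,1)$ to $(d,\psi(d))$, for all $d\in D_R$.

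Let $P$ be the finite presentation whose generators are those of $H_0$, the letters of $X$, and $q$, with the following relations:
\begin{itemize}
    \item the defining relations of $H_0$;
    \item the generators of $H_0$ commute with the letters of $X$;
    \item $qa'q^{-1}=a'a$ for $a\in X$, and $q$ commutes with the other generators of $D_R$.
\end{itemize}
All of them hold in $H$, so $S:=S_P\subseteq\pi^{-1}(1)$ for the evident extension of $\pi$. For $r\in R$, each of the equations
\[
    e'_r\,r=q\,e'_r\,q^{-1}=q\,e''_r\,q^{-1}=e''_r=e'_r
\]
takes polynomially many applications of the relations. Hence $r$ has polynomial area over $P$, and Fact~\ref{f:area} applies.
\end{proof}

\begin{theorem}[Group Theorem]\label{t:group}
Let $\pi:A^\ast\to G$ be a morphism onto a group such that $W:=\pi^{-1}(1)$ is in $\C$. There are a group $H\supseteq G$, an extension $\pi:Y^\ast\to H$, and a corpus $S\subseteq\pi^{-1}(1)$ from which the words of $W$ have $\C$-bounded derivations.
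\end{theorem}
\begin{proof}
Since the inverse of each generator is represented by a word over $A$, the word problem of $G$ is in $\C$. For $\RE$ and $\NP$, the claim therefore follows from Theorems~\ref{t:Higman} and~\ref{t:BORS} and Fact~\ref{f:area}.

Let $\C$ be $\EXP$ or $\PSPACE$. By Theorem~\ref{t:CKS}, an alternating machine with binary branching accepts $W$ in polynomial space and, in the second case, also in polynomial time. Encode its configurations on input $w$ by strings of a common polynomial length, and let $z_w$ be the initial one. A \df{clause} is a triple $c=(z,z_1,z_2)$ where either $z$ is universal with successors $z_1,z_2$, or $z$ is existential and $z_1=z_2$ is one of its successors. The \df{true} configurations form the least set which contains the final accepting ones and contains $z$ whenever it contains $z_1,z_2$ for some clause $(z,z_1,z_2)$. Thus $w\in W$ iff $z_w$ is true.

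\textit{Step 1: Clauses as equations.} In the free product of $G$ with an infinite cyclic group generated by $\xi$, put $\xi_z:=1$ if $z$ is true and $\xi_z:=\xi$ otherwise. For every clause, the elements $\xi_{z_1}\xi_{z_2}$ and $\xi_z\xi_{z_1}\xi_{z_2}$ are either both trivial or both of infinite order. The same holds for $\xi_{z_w}$ and $\pi(w)\xi_{z_w}$, for every $w\in A^\ast$. Hence a multiple HNN extension $G_1\supseteq G$ contains elements $f_c$ and $f_w$ with
\begin{equation}\label{eq:clauses}
    f_c\,\xi_{z_1}\xi_{z_2}\,f_c^{-1}=\xi_z\xi_{z_1}\xi_{z_2}
    \quad\text{and}\quad
    f_w\,\xi_{z_w}\,f_w^{-1}=\pi(w)\,\xi_{z_w}.
\end{equation}

\textit{Step 2: Short names.} We use the method of \citet{HNN49}. Encode the subscripts $z$, $c$, and $w$ in a standard way by distinct words $i\in\{\alpha,\beta\}^\ast$, and let $g_i$ be the corresponding element $\xi_z$, $f_c$, or $f_w$. In the free product of $G_1$ with the free group on $\alpha,\beta,\gamma$, put $b_i:=i\gamma i^{-1}$. Each of the families $(b_i)$ and $(g_ib_i)$ freely generates a subgroup, as one sees by killing $G_1$. So in an HNN extension $G_2$ with stable letter $\tau$ we have
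\[
    g_i=\tau b_i\tau^{-1}b_i^{-1}.
\]
The right-hand side is a word of length $O(|i|)$. Denote these words by $\mathsf x_z$, $\mathsf f_c$, and $\mathsf f_w$, respectively. Let $X$ consist of $A$, the letters $\alpha,\beta,\gamma,\tau$, and the inverses of the latter four, and extend $\pi$ to $X^\ast\to G_2$.

\textit{Step 3: The corpus.} Let $R$ consist of the words $\mathsf x_z$ for final accepting $z$, together with all words
\begin{equation}\label{eq:R}
    \mathsf x_z\;\mathsf x_{z_1}\mathsf x_{z_2}\;\mathsf f_c\;(\mathsf x_{z_1}\mathsf x_{z_2})^{-1}\;\mathsf f_c^{-1}
    \quad\text{and}\quad
    w\;\mathsf x_{z_w}\;\mathsf f_w\;\mathsf x_{z_w}^{-1}\;\mathsf f_w^{-1},
\end{equation}
for clauses $c=(z,z_1,z_2)$ and $w\in A^\ast$. The definition of $R$ does not refer to truth, and $R\in\NP$. By \eqref{eq:clauses}, we have $R\subseteq\pi^{-1}(1)$. Apply the Rope Lemma~\ref{l:rope} to $G_2$ and $R$. Add $\varepsilon$ and the words $yy^{-1}$ and $y^{-1}y$, for $y\in\{\alpha,\beta,\gamma,\tau\}$, to the resulting corpus.

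\textit{Step 4: The derivations.} Both words in \eqref{eq:R} have the form $s\,y\,f\,y^{-1}f^{-1}$, where $y$ consists of one or two words $\mathsf x_{z'}$. Suppose that these have been derived. Then we obtain $s$ by deleting $y$, inserting $y$ behind $f$, and cancelling $fyy^{-1}f^{-1}$ letter by letter.

For $w\in W$, induction along an accepting computation now derives $\mathsf x_{z_w}$ and then $w$. Each configuration contributes a piece of derivation whose size is polynomial in $|w|$. So the width is polynomial. If the computation has polynomial height, then the depth is polynomial as well.
\end{proof}

\section{Extensions}\label{s:extensions}

We now turn to non-invertible languages. In this section, we show that they remain closed when we adjoin a group or a pair of brackets.

\begin{lemma}[Free Product Lemma]\label{l:product}
Let $L\subseteq A^\ast$ be closed and non-invertible, let $M:=A^\ast/{\sim_L}$, and let $m\in M$ be the class $L$. Let $\pi:Y^\ast\to H$ be a morphism into a group, where $Y\cap A=\emptyset$. Then the language $L'$ of all words over $A\cup Y$ with value $m$ in the monoid free product $M\ast H$ is closed and non-invertible, and $L'\cap A^\ast=L$.
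\end{lemma}
\begin{proof}
Each element of $M\ast H$ is uniquely a product of non-identity syllables taken alternately from $M$ and $H$. In particular, $L'\cap A^\ast=L$. For closure, we show that $lur=m=lvr$ implies $u=v$ in $M\ast H$, by induction on the number of syllables of $l$ and $r$.

If the last syllable of $l$ or the first syllable of $r$ is a unit, move it into $u$ and $v$, apply the induction hypothesis, and cancel it. Otherwise, $l$ is trivial or ends in a non-unit of $M$. By Lemma~\ref{l:neutral}(2), a non-unit has no right inverse, so the earlier syllables of $l$ would survive in $lur$. Hence $l\in M$, and symmetrically $r\in M$. A syllable of $u$ from $H$ would now survive in $lur$, so $u\in M$, and likewise $v\in M$. Since $L$ is closed, $u=v$.

Finally, erasing the letters of $Y$ maps $L'$ to $L$. By Lemma~\ref{l:neutral}(1), it maps neutral words to neutral words. So $L'$ is non-invertible.
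\end{proof}

\begin{definition}
Let $L\subseteq\Sigma^\ast$, and let $\lb$ and $\rb$ be new letters. We write $\bar x$ for the word $x$ with its brackets erased. The language $L^\circ$ consists of the well-bracketed words $w$ such that $\bar w\in L$, and $\bar x\in L$ for the content $x$ of every matching pair of brackets in $w$.
\end{definition}

On $\Sigma^\ast$, the syntactic congruences of $L$ and $L^\circ$ evidently agree. We write $\sim$ for both.

\begin{lemma}[Bracket Lemma]\label{l:bracket}
If $L$ is closed and non-invertible, then $L^\circ$ is closed and its neutral words contain no brackets.
\end{lemma}
\begin{proof}
Let $lur,lvr\in L^\circ$. We show $u\sim v$ by induction on the number of brackets in $u$ and $v$. If $x$ is well-bracketed and $\bar x\in L$, then $\lb x\rb\sim x$. So we may assume that none of $l,u,v,r$ contains a matching pair. Then $l$ has only opening brackets, $r$ has only closing brackets, and in $u$ and $v$ all closing brackets precede all opening ones. Let $s$ be the longest bracket-free suffix of $l$, and let $t$ be the longest bracket-free prefix of $r$.

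Suppose that both $u$ and $v$ contain a closing bracket, say $u=x\rb u'$ and $v=y\rb v'$ with $x,y\in\Sigma^\ast$. Then $sx,sy\in L$, so $x\sim y$. Hence $u'$ and $v'$ share the context $(lx\rb,r)$, and the induction hypothesis applies. The case where both contain an opening bracket is symmetric.

The number of opening minus the number of closing brackets is the same for $u$ and $v$. So in the remaining case one of them, say $u$, is bracket-free, and $v$ has equally many brackets of both kinds. Erasing all brackets shows $u\sim\bar v$. If $v\neq\bar v$, write $v=y\rb v'\lb y'$ with $y,y'\in\Sigma^\ast$. Then $sy$, $y't$, and $sut$ are contents of matching pairs and hence lie in $L$. Thus $(sy)\overline{v'}(y't)\in L$, contradicting Lemma~\ref{l:neutral}(4). So $v=\bar v\sim u$.

If $x$ is neutral for $L^\circ$ and $w_0\in L$, then $xw_0\in L^\circ$. So $x$ is well-bracketed and $\bar x$ is neutral for $L$. As $\bar x$ has no factor in $L$, there are no brackets in $x$.
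\end{proof}

\section{Reduction Theorem}\label{s:reduction}

This section is devoted to the proof of the following result.

\begin{theorem}[Reduction Theorem]\label{t:reduction}
Let $L\subseteq\Sigma^\ast$ be closed and non-invertible, let $A\subseteq\Sigma$, and let $g:A^\ast\to\Sigma^\ast$ be computable in polynomial time with
\[
    w\in L\quad\Leftrightarrow\quad g(w)\in L.
\]
There are a closed language $\hL$ with $\hL\cap\Sigma^\ast=L$ and a corpus $S\subseteq\hL$ such that every $w\in L\cap A^\ast$ has a derivation from $S\cup\{g(w)\}$ of size polynomial in $|w|$.
\end{theorem}

The plan is to let a machine which can print either $w$ or $g(w)$ run backwards on $g(w)$ and then forwards on $w$. As in Example~\ref{e:triple}, its memory is stored three times. Two configurations will then either be joined by local moves, or differ in a factor so long that it determines its own surroundings up to local moves. Running a deterministic machine in both directions goes back to \citet{Post47}, and several copies of one tape are also used in the groups of \citet{BORS02}.

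\subsection{The machine}

We use a machine with finitely many states and $k$ stacks. An \df{instruction} leads from a source state to a different target state. It pushes a given symbol on one stack, or pops a given symbol from one stack, or leaves the stacks alone, and it prints at most one letter. A \df{configuration} $(p,\mathbf z)$ consists of a state and the stack contents $\mathbf z=(z_1,\ldots,z_k)$, written top first. For $w\in A^\ast$, the input configuration $\iota(w)$ has the initial state $p_0$ and the stacks $(w\bot,\bot,\ldots,\bot)$. The final configuration $\omega$ has the final state and empty stacks.

We choose the machine so that the following holds:
\begin{enumerate}
    \item[(M1)] No instruction enters $p_0$ or leaves the final state. In a configuration with a state other than $p_0$, at most one instruction applies.
    \item[(M2)] Exactly two instructions leave $p_0$, and both print $\lb$. All other printed letters are in $\Sigma$.
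    \item[(M3)] The two runs from $\iota(w)$ reach $\omega$ in polynomial time and print $\lb w$ and $\lb g(w)$, respectively. No other configuration with state $p_0$ leads to $\omega$.
\end{enumerate}
To build it, let the two initial instructions start deterministic programs for the identity and for $g$. Each program first checks the input format, treats the topmost $\bot$ of every stack as its bottom, clears the stacks after printing, and finally removes these symbols $\bot$. Any material below them prevents it from reaching $\omega$.

Call a configuration \df{live} iff it leads to $\omega$. By (M1) and (M3), the two configurations of a step are either both live or both not live. The \df{value} $\nu(c)$ of a live configuration $c$ is the word printed on the way to $\omega$, followed by $\rb$. For $\iota(w)$, we choose $\lb w\rb$. We have $\lb w\rb\sim\lb g(w)\rb$ in $L^\circ$: both words are sentences if $w\in L$, and neither is a factor of a sentence otherwise. Hence every step from a live $c$ to $c'$ with output $a$ satisfies
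\begin{equation}\label{eq:value}
    \nu(c)\sim a\,\nu(c').
\end{equation}

\subsection{Blocks}

The \df{record} of $\mathbf z$ is the word $\#_1z_1\ldots\#_kz_k\#_0$. The \df{tape} of $\mathbf z$ is
\[
    T(\mathbf z):=\lm\,R_1R_2R_3\,\rmk,
\]
where $R_1,R_2,R_3$ are copies of the record in three disjoint alphabets. States and instructions serve as \df{colors}. For every color $\zeta$ we take a new copy of the tape alphabet, and we write $U^\zeta$ for the copy of a word $U$.

A \df{head} is a new letter $\eta=(\theta,p)$, where $\theta$ is an instruction and $p$ is its source or target. Let $o_\eta$ be the output of $\theta$ if $p$ is the target, and $\varepsilon$ otherwise. Suppose that $\theta$ pushes $s$ on stack $i$ and $p$ is its target, or that $\theta$ pops $s$ from stack $i$ and $p$ is its source. Then $\varphi_\eta$ is the morphism inserting $s$ behind $\#_i$ in each of the three alphabets. In all other cases, $\varphi_\eta$ is the identity. So every step of $\theta$ is given by a unique $\mathbf y$ such that its configuration with state $p$ has the tape $\varphi_{(\theta,p)}(T(\mathbf y))$, for both choices of $p$.

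Since $\varphi_\eta(x)$ begins with $x$ for every letter $x$, the morphism $\varphi_\eta$ is injective. For the same reason, if $\varphi_\eta(U)$ is a prefix of $\varphi_\eta(U')$, then $U$ is a prefix of $U'$.

\begin{definition}
There are three kinds of \df{blocks}, each with a value $\nu$:
\begin{itemize}
    \item a \df{state block} $T(\mathbf z)^p$, for a live $(p,\mathbf z)$, has the value $\nu(p,\mathbf z)$;
    \item a \df{step block} $T(\mathbf y)^\theta$, where $\mathbf y$ gives a step of $\theta$ from a live $c$, has the value $\nu(c)$;
    \item a \df{mixed block} $U^\theta\eta V^p$, where $\eta=(\theta,p)$, the words $U,V$ are non-empty, and $\varphi_\eta(U)V=T(\mathbf z)$ for a live $(p,\mathbf z)$, has the value $o_\eta\,\nu(p,\mathbf z)$.
\end{itemize}
\end{definition}

\begin{fact}\label{f:form}
The value of a block has the form $\lb x\rb$ or $x\rb$ with $x\in\Sigma^\ast$, and the first letter of the block determines which.
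\end{fact}
\begin{proof}
By (M1) and (M2), the first form occurs iff the color of that letter is $p_0$ or an instruction leaving $p_0$.
\end{proof}

A \df{padded block} is a block with neutral words of $L$ inserted between consecutive letters. It has the same value as the block. A word is \df{complete} iff it is a product of padded blocks and letters from $\Sigma\cup\{\lb\}$. The end markers make this factorization unique. So we can extend $\nu$ multiplicatively to complete words, fixing the letters of $\Sigma\cup\{\lb\}$. Define
\[
    \hL:=\{w\mid w\text{ is complete and }\nu(w)\in L^\circ\}.
\]
Clearly, $\hL\cap\Sigma^\ast=L$. We write $\approx$ for the syntactic congruence of $\hL$.

For every head $\eta=(\theta,p)$ and every tape letter $x\neq\lm,\rmk$, we have the \df{rules}
\begin{equation}\label{eq:rules}
    o_\eta\,\lm^p\leftrightarrow\lm^\theta\eta,\qquad
    \eta\,\varphi_\eta(x)^p\leftrightarrow x^\theta\eta,\qquad
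    \eta\,\rmk^p\leftrightarrow\rmk^\theta.
\end{equation}
Repeating them, we can \df{rewind} a prefix $U^\theta\eta$ of a block to $o_\eta\varphi_\eta(U)^p$, and we can \df{advance} a suffix of the form $\eta\,\varphi_\eta(Z)^p$ to $Z^\theta$.

\begin{lemma}\label{l:rules}\hfill
\begin{enumerate}
    \item If $u,v$ are complete and $\nu(u)\sim\nu(v)$, then $u\approx v$.
    \item If $l,r$ are complete and $lur,lvr\in\hL$, then $u\approx v$.
    \item The two sides of every rule are $\approx$-equivalent.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $lur\in\hL$. If $l$ is complete, then so is $r$, and $lvr\in\hL$ is immediate. Otherwise, $l$ ends inside a padded block. Since $u$ is complete, it then lies within one of the inserted neutral words $sut$. The word $s\nu(v)t$ is neutral too, and so it has no brackets by the Bracket Lemma~\ref{l:bracket}. Thus $v\in\Sigma^\ast$, and $svt$ is again an admissible padding.

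(2) The words $u,v$ are complete, and their values share a context in the closed language $L^\circ$. Now apply (1).

(3) Consider an occurrence of either side in a complete word. The first rule exchanges a state block preceded by $o_\eta$ with the mixed block of the same configuration having $U=\lm$. The second moves the head within a mixed block. Neither changes the value of the word. The third exchanges a mixed block having $V=\rmk$ with the step block $(U\rmk)^\theta$. Their values are equal or, by \eqref{eq:value}, congruent.
\end{proof}

\subsection{Closure}

We say that a factor of a block \df{contains the $j$-th record} iff it contains colored copies of both $\#_1$ and $\#_0$ from the $j$-th alphabet. Such a factor almost determines the block:

\begin{fact}\label{f:record}
Let $\mu$ be a factor of a block $\beta$, and suppose that $\mu$ contains a record.
\begin{enumerate}
    \item If $\mu$ contains a head, then $\mu$ determines $\beta$ and its own position in $\beta$.
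    \item If $\mu$ has no head and its color is a state $p$, then $\mu$ determines $\mathbf z$ such that $\beta$ is $T(\mathbf z)^p$ or $U^\theta\eta V^p$ with $\varphi_\eta(U)V=T(\mathbf z)$.
    \item If $\mu$ has no head and its color is an instruction $\theta$, then $\mu$ determines $\mathbf y$ such that $\beta$ is $T(\mathbf y)^\theta$ or $U^\theta\eta\,\varphi_\eta(Z)^p$ with $UZ=T(\mathbf y)$.
\end{enumerate}
\end{fact}
\begin{proof}
In (1), apply $\varphi_\eta$ to the part of $\mu$ in front of the head. This reveals a record of $\mathbf z$ and the position of the head relative to it, and hence $\varphi_\eta(U)$ and $V$. In (2) and (3), read the stack contents off the record. If $\beta$ is mixed in (3), then $\varphi_\eta$ maps a record of $\mathbf y$ to a record of $\mathbf z$. So $\varphi_\eta(T(\mathbf y))=T(\mathbf z)$, and $U$ is a prefix of $T(\mathbf y)$.
\end{proof}

In the next lemma, $a$ and $a'$ range over $\Sigma\cup\{\lb,\varepsilon\}$.

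\begin{lemma}[Block Lemma]\label{l:block}
If $\lambda\mu\rho$ and $\lambda\mu'\rho$ are blocks, then one of the following holds:
\begin{enumerate}
    \item[(a)] $\mu\approx\mu'$.
    \item[(b)] $\lambda=\varepsilon$, $\mu\approx a\kappa$, and $\mu'\approx a'\kappa$, where $\kappa\rho$ is a block.
    \item[(c)] There is a block $\kappa\mu\kappa'$ such that every block $\lambda'\mu\rho'$ satisfies $\rho'\approx\kappa'$ and $\lambda'\approx a\kappa$ for some $a$. The same holds for $\mu'$ in place of $\mu$, and $\mu,\mu'$ are non-empty.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that the two blocks are distinct. Suppose first that both are mixed, with the same head and the same configuration. Up to symmetry, they are
\[
    U^\theta\,\eta\,\varphi_\eta(Z)^p\,V^p\quad\text{and}\quad U^\theta\,Z^\theta\eta\,V^p,\qquad Z\neq\varepsilon.
\]
Their longest common prefix is $U^\theta$ and their longest common suffix is $V^p$. So the second rule transforms $\mu$ into $\mu'$, and (a) holds. We call this the \textit{local case}. In general, we distinguish three cases.

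\textit{Case 1: $\rho$ contains the third record.} By Fact~\ref{f:record}(1), it contains no head. Its color is not an instruction, since otherwise the blocks would be the same step block. So Fact~\ref{f:record}(2) applies to both blocks with the same $(p,\mathbf z)$. If $\lambda=\varepsilon$, rewinding the heads, if any, gives (b) with $\kappa\rho=T(\mathbf z)^p$. If $\lambda\neq\varepsilon$, the blocks have the same first letter. Being distinct, they are both mixed, and we are in the local case.

\textit{Case 2: $\lambda$ contains the first record.} Again it contains no head. Its color is not a state, since otherwise the blocks would be the same state block. So Fact~\ref{f:record}(3) applies to both blocks with the same $\theta$ and $\mathbf y$. If $\rho=\varepsilon$, advancing the heads, if any, turns $\mu$ and $\mu'$ into the same suffix of $T(\mathbf y)^\theta$, which gives (a). If $\rho\neq\varepsilon$, the blocks have the same last letter, and we are in the local case.

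\textit{Case 3: neither holds.} Then $\mu$ and $\mu'$ both contain the second record. We verify (c) for $\mu$ by means of Fact~\ref{f:record}. If $\mu$ contains a head, take $\kappa:=\lambda$ and $\kappa':=\rho$. If its color is a state, take $\kappa\mu\kappa':=T(\mathbf z)^p$. Then $\rho'=\kappa'$, and $\lambda'$ equals $\kappa$ or rewinds to $o_\eta\kappa$. If its color is an instruction, take $\kappa\mu\kappa':=T(\mathbf y)^\theta$. Then $\lambda'=\kappa$, and $\rho'$ equals $\kappa'$ or advances to it.
\end{proof}

\begin{lemma}[Closure Lemma]\label{l:closure}
The language $\hL$ is closed.
\end{lemma}
\begin{proof}
Let $lur,lvr\in\hL$. We have to show $u\approx v$.

\textit{Step 1: Removing the padding.} Suppose that $l$ ends inside a padded block, and let $t$ be its longest suffix in $\Sigma^\ast$. As a prefix of a neutral word, $t$ has a two-sided inverse modulo $\approx$, by Lemmas~\ref{l:neutral}(2) and~\ref{l:rules}(1). So it suffices to show $tu\approx tv$, and we may move $t$ from $l$ into $u$ and $v$. Treat $r$ in the same way. Now every inserted neutral word lies within one of $l,u,v,r$ and can be deleted. We may thus assume that no block is padded.

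Write $l=l_0\lambda$ and $r=\rho r_0$, where $l_0,r_0$ are complete, $\lambda$ is a proper prefix of a block, and $\rho$ is a proper suffix of a block. If $\lambda=\rho=\varepsilon$, we are done by Lemma~\ref{l:rules}(2).

\textit{Step 2: Only one block is cut.} Suppose that
\[
    u=u_0\mu\quad\text{and}\quad v=v_0\mu',
\]
where $\lambda\mu\rho$ and $\lambda\mu'\rho$ are blocks, and $u_0,v_0$ are complete and are both empty if $\lambda\neq\varepsilon$. We apply the Block Lemma~\ref{l:block}.

In case (a) with $\lambda\neq\varepsilon$ there is nothing to show, and case (a) with $\lambda=\varepsilon$ is an instance of (b). In case (b), the words $u_0a$ and $v_0a'$ share the context $(l,\kappa r)$, both parts of which are complete. So $u_0a\approx v_0a'$, and hence $u\approx v$.

In case (c), consider any sentence $l'ur'$. After deleting its padding, we obtain words $l'',r''$ with
\[
    l'\approx l''\kappa\quad\text{and}\quad r'\approx\kappa'r''.
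\]
If $\lambda=\varepsilon$, then $\mu$ begins with a left end marker, so $\kappa=\varepsilon$ and we take $l'':=l'$. For $(l',r')=(l,r)$, the words $l'',r''$ so obtained are complete, and Lemma~\ref{l:rules}(2) gives $\kappa u\kappa'\approx\kappa v\kappa'$. For an arbitrary sentence $l'ur'$, we conclude
\[
    l'ur'\approx l''\kappa u\kappa'r''\approx l''\kappa v\kappa'r''\approx l'vr',
\]
so $l'vr'$ is a sentence. By symmetry, $u\approx v$.

This settles all cases with $\lambda=\varepsilon$, since a block cut by $r$ then begins within $u$ and $v$, respectively. It also settles the case where $\lambda\neq\varepsilon$ and neither $u$ nor $v$ contains a right end marker.

\textit{Step 3: The remaining cases.} Let $\lambda\neq\varepsilon$, and write
\[
    lur=l_0\,\beta\,s\quad\text{and}\quad lvr=l_0\,\beta's',
\]
where $\beta,\beta'$ are the blocks beginning with $\lambda$. We claim that $\nu(\beta)\sim\nu(\beta')$. By Fact~\ref{f:form}, there are two possibilities. If the values are $\lb x\rb$ and $\lb x'\rb$, then $x,x'\in L$. If they are $x\rb$ and $x'\rb$, then both close the last unmatched bracket of $\nu(l_0)$. In that case $\bar yx,\bar yx'\in L$, where $y$ is the part of $\nu(l_0)$ behind this bracket. In both cases $x\sim x'$, which proves the claim. Thus $\beta\approx\beta'$.

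Suppose that only one of $u,v$, say $v$, contains a right end marker. Then $\rho\neq\varepsilon$, $s=r_0$, and $s'=s''r_0$ for a complete word $s''$ ending in a block. Both $l_0\beta r_0$ and $l_0\beta s''r_0$ are sentences. So $\nu(s'')$ is neutral for $L^\circ$ although it contains a bracket, contradicting the Bracket Lemma~\ref{l:bracket}.

Hence both contain a right end marker, and we can write $u=\mu u_1$ and $v=\mu'v_1$ with $\beta=\lambda\mu$ and $\beta'=\lambda\mu'$. Step 2, applied to the sentences $l\mu s$ and $l\mu's$, gives $\mu\approx\mu'$. So $u_1$ and $v_1$ share the context $(l\mu,r)$. As $l\mu$ is complete, this case has already been settled. Thus $u_1\approx v_1$, and $u\approx v$.
\end{proof}

\begin{proof}[Proof of the Reduction Theorem~\ref{t:reduction}]
It remains to choose the corpus. Fix $w_0\in L$, and let $\Omega$ be the state block of $\omega$, whose value is $\rb$. Put $w_0$ and $\lb w_0\Omega$ into $S$. For each of the finitely many rules \eqref{eq:rules} which applies to some sentence of $\hL$, add one such sentence and the result of the application. Then $S\subseteq\hL$ by Lemma~\ref{l:rules}(3). By Fact~\ref{f:basic}(3), applying a rule to a derived sentence of $\hL$ takes one step.

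A step of the machine from a live $(p,\mathbf z)$ to $(p',\mathbf z')$ with output $a$ is simulated, in either direction, by two sweeps of a head:
\[
    T(\mathbf z)^p\ \leftrightarrow^\ast\ T(\mathbf y)^\theta\ \leftrightarrow^\ast\ a\,T(\mathbf z')^{p'}.
\]
Let $w\in L\cap A^\ast$. From $g(w)$, we obtain $\lb g(w)\Omega$ by
\[
    w_0:\lb w_0\Omega::_m g(w):\lb g(w)\Omega.
\]
Following the run which prints $\lb g(w)$ backwards, we reach the state block of $\iota(w)$. Following the other run forwards, we reach $\lb w\Omega$. We finish with
\[
    \lb w_0\Omega:w_0::_m\lb w\Omega:w.
\]
By (M3), this derivation has polynomial size.
\end{proof}

\section{Generation Theorem}\label{s:main}

We can now prove the main result of the paper.

\begin{theorem}[Generation Theorem]\label{t:main}
Let $\C$ be one of $\RE$, $\EXP$, $\PSPACE$, and $\NP$. For every language $L\subseteq A^\ast$, the following are equivalent:
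\begin{enumerate}
    \item Some finite corpus, possibly with auxiliary letters, generates $L$, and the words of $L$ have $\C$-bounded derivations from it.
    \item $L$ is closed under monolinear proportions and $L\in\C$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1\Rightarrow2)$ The language $\langle S\rangle\cap A^\ast$ is closed and recursively enumerable. A derivation of polynomial size can be guessed and checked in polynomial time. If width and depth are polynomial, an alternating machine guesses the premises of a word and checks each of them recursively, which takes polynomial time. If the width is at most $p(n)$, we compute in exponential time all words obtainable without exceeding the length $p(n)$.

$(2\Rightarrow1)$ The empty corpus generates the empty language, so let $w_0\in L$. All new letters below are chosen outside $A$.

Suppose that $L$ is invertible. By Lemma~\ref{l:neutral}, there is a morphism $\pi$ from $A_0^\ast$ onto a group with $L=\pi^{-1}(\pi(w_0))$. The language $\pi^{-1}(1)=\{x\mid xw_0\in L\}$ is in $\C$. Take a corpus $S_0$ and an extension of $\pi$ as in the Group Theorem~\ref{t:group}. Choose $w_1\in A_0^\ast$ with $\pi(w_1w_0)=1$, and put
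\[
    S:=S_0w_0\cup\{w_0,\ w_1w_0w_0\}.
\]
This corpus lies in the preimage of $\pi(w_0)$ under the extended morphism, which is a closed language meeting $A^\ast$ in $L$. Conversely, let $w\in L$. Then $\pi(ww_1)=1$, so $ww_1w_0$ has a $\C$-bounded derivation from $S$ by Fact~\ref{f:basic}(4). One more step deletes the factor $w_1w_0$.

Suppose that $L$ is non-invertible. By Lemma~\ref{l:double}, the word problem of the double $D_L$ is in $\C$. Apply the Group Theorem~\ref{t:group} to $D_L$, with its generators and their inverses as the alphabet. We obtain a morphism $\pi:Y^\ast\to H$ and a corpus $S_0\subseteq\pi^{-1}(1)$ such that $\pi(x_w)=1$ iff $w\in L$, and the words $x_w$ with $w\in L$ have $\C$-bounded derivations from $S_0$.

Let $L'$ be the closed non-invertible language of the Free Product Lemma~\ref{l:product}, and put $g(w):=x_ww_0$. For $w\in A^\ast$, we have
\[
    g(w)\in L'\quad\Leftrightarrow\quad\pi(x_w)=1\quad\Leftrightarrow\quad w\in L'.
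\]
The Reduction Theorem~\ref{t:reduction}, applied to $L'$ and $g$, yields a closed language $\hL\supseteq L'$ with $\hL\cap A^\ast=L$ and a corpus $S_1\subseteq\hL$. Put $S:=S_0w_0\cup S_1$. Since $S\subseteq\hL$, we have $\langle S\rangle\cap A^\ast\subseteq L$. Conversely, for $w\in L$ the word $g(w)$ has a $\C$-bounded derivation from $S_0w_0$, and a further part of polynomial size leads from $g(w)$ to $w$.
\end{proof}

In particular, any effectively given supply of examples can be replaced by a finite one:

\begin{corollary}
For every recursively enumerable $R\subseteq A^\ast$, there is a finite corpus $S$ over a larger alphabet with $\langle S\rangle\cap A^\ast=\langle R\rangle$.
\end{corollary}
\begin{proof}
The language $\langle R\rangle$ is closed and recursively enumerable.
\end{proof}

Languages which are not closed are covered after tripling:

\begin{corollary}\label{c:triple}
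An arbitrary language $K$ is in $\C$ iff some finite corpus generates $K^{(3)}$ with $\C$-bounded derivations. If $K$ is infinite, every such corpus contains auxiliary letters.
\end{corollary}
\begin{proof}
The first claim follows from Example~\ref{e:triple} and the Generation Theorem~\ref{t:main}. By the same example, every subset of $K^{(3)}$ is closed. So a finite subset generates only itself.
\end{proof}

\begin{example}
The language of all words $a^n\,\sharp\,a^n\,\natural\,a^n$ with $n$ prime is generated by a finite corpus with derivations of polynomial size. Thus monolinear analogy guarantees neither semilinearity nor constant growth of the generated language. Taking for $K$ the halting problem, we obtain a finite corpus $S$ for which $\langle S\rangle$ is undecidable.
\end{example}

\begin{remark}
A finite rewrite system restricted to words of polynomial length generates only languages in $\PSPACE$. Under the same restriction, analogy generates $\EXP$-complete languages by Corollary~\ref{c:triple}. So unless $\PSPACE=\EXP$, no fixed finite set of rewrite rules can replace analogy within polynomial width.
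\end{remark}

\begin{remark}
Theorem~\ref{t:Higman} is the special case of the Generation Theorem~\ref{t:main} in which $\C=\RE$ and $L$ is the word problem of a group $G$. Indeed, if $S$ generates $L$, then $\varepsilon\in\langle S\rangle$. By Lemma~\ref{l:neutral} and Fact~\ref{f:basic}(2), the language $\langle S\rangle$ then consists of the words which are trivial in the group presented by the letters of $S$ and the relators $S$. This finitely presented group contains $G$. We do not obtain a new proof of Higman's theorem, since we have used it.
\end{remark}

\section{Conclusion}

We have characterized the languages which monolinear word proportions generate from a finite corpus with auxiliary letters, and we have matched the size, width, and depth of analogical derivations with standard complexity classes. Several questions remain open.

Our results concern the first of the $(k,\ell)$-fragments of \citet{Antic24}. Proportions in the \textbf{higher fragments} allow more inferences, which makes it harder for a language to be closed and harder to protect a computation. We do not know whether the Generation Theorem~\ref{t:main} has an analogue there. The same applies to the \textbf{word algebra without the empty word}, where Lemma~\ref{l:neutral} needs a replacement.

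The bounds in the Generation Theorem apply to the words of $L$ and not to derived words containing auxiliary letters. For groups and $\NP$, Theorem~\ref{t:BORS} bounds those as well. It would be interesting to obtain such \textbf{bounds on the whole closure} for every closed language and each of the three complexity classes.

Finally, Corollary~\ref{c:triple} shows that auxiliary letters cannot be avoided in general. An intrinsic description of the languages generated \textbf{without auxiliary letters} would include a description of the word problems of finitely presented groups. The non-invertible case may be more accessible.

\begin{thebibliography}{99}

\bibitem[Anti\'c(2022)]{Antic22}
Anti\'c, C. (2022). Analogical proportions. \textit{Annals of Mathematics and Artificial Intelligence}, 90(6), 595--644.

\bibitem[Anti\'c(2024)]{Antic24}
Anti\'c, C. (2024). Analogical proportions II. arXiv:2405.13461.

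\bibitem[Birget(1998)]{Birget98}
Birget, J.-C. (1998). Time-complexity of the word problem for semigroups and the Higman embedding theorem. \textit{International Journal of Algebra and Computation}, 8, 235--294.

\bibitem[Birget et~al.(2002)]{BORS02}
Birget, J.-C., Olshanskii, A.~Yu., Rips, E., \& Sapir, M.~V. (2002). Isoperimetric functions of groups and computational complexity of the word problem. \textit{Annals of Mathematics}, 156, 467--518.

\bibitem[Bloomfield(1933)]{Bloomfield33}
Bloomfield, L. (1933). \textit{Language}. Henry Holt, New York.

\bibitem[Chandra et~al.(1981)]{CKS81}
Chandra, A.~K., Kozen, D.~C., \& Stockmeyer, L.~J. (1981). Alternation. \textit{Journal of the ACM}, 28, 114--133.

\bibitem[Clark and Eyraud(2007)]{Clark07}
Clark, A., \& Eyraud, R. (2007). Polynomial identification in the limit of substitutable context-free languages. \textit{Journal of Machine Learning Research}, 8, 1725--1745.

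\bibitem[Harris(1954)]{Harris54}
Harris, Z.~S. (1954). Distributional structure. \textit{Word}, 10, 146--162.

\bibitem[Higman(1961)]{Higman61}
Higman, G. (1961). Subgroups of finitely presented groups. \textit{Proceedings of the Royal Society of London, Series A}, 262, 455--475.

\bibitem[Higman et~al.(1949)]{HNN49}
Higman, G., Neumann, B.~H., \& Neumann, H. (1949). Embedding theorems for groups. \textit{Journal of the London Mathematical Society}, 24, 247--254.

\bibitem[Lepage(2001)]{Lepage01}
Lepage, Y. (2001). Analogy and formal languages. \textit{Electronic Notes in Theoretical Computer Science}, 53, 180--191.

\bibitem[Lyndon and Schupp(1977)]{Lyndon77}
Lyndon, R.~C., \& Schupp, P.~E. (1977). \textit{Combinatorial Group Theory}. Springer, Berlin.

\bibitem[Malcev(1937)]{Malcev37}
Malcev, A. (1937). On the immersion of an algebraic ring into a field. \textit{Mathematische Annalen}, 113, 686--691.

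\bibitem[Murskii(1967)]{Murskii67}
Murskii, V.~L. (1967). Isomorphic embeddability of semigroups with countable sets of defining relations in finitely defined semigroups. \textit{Matematicheskie Zametki}, 1, 217--224.

\bibitem[Olshanskii(2012)]{Olshanskii12}
Olshanskii, A.~Yu. (2012). Space functions of groups. \textit{Transactions of the American Mathematical Society}, 364, 4937--4985.

\bibitem[Post(1947)]{Post47}
Post, E.~L. (1947). Recursive unsolvability of a problem of Thue. \textit{Journal of Symbolic Logic}, 12, 1--11.

\bibitem[Saussure(1916)]{Saussure16}
Saussure, F. de (1916). \textit{Cours de linguistique g\'en\'erale}. Payot, Lausanne and Paris.

\bibitem[Stroppa and Yvon(2006)]{Stroppa06}
Stroppa, N., \& Yvon, F. (2006). Formal models of analogical proportions. Technical report, \'Ecole Nationale Sup\'erieure des T\'el\'ecommunications, Paris.

\end{thebibliography}

\end{document}
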